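# Calibration in Logarithmic Space and the Memory Cost of Swap Multicalibration

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much memory an online forecaster needs for *calibration*, *swap multicalibration* and *swap omniprediction*. The algorithm of Luo, Senapati and Sharan (2025) stores one learner for every value it may predict. Even without contexts, known forecasters for three or more outcomes store $\mathrm{poly}(1/\varepsilon)$ bits to reach average error $\varepsilon$ against an adaptive adversary.

We show that for every fixed number of outcomes, $\Theta(\log\frac1\varepsilon)$ bits are necessary and sufficient for calibration. For $K$ outcomes, $O(K^2\log^2\frac1\varepsilon)$ bits suffice. These forecasters need a number of rounds quasi-polynomial in $1/\varepsilon$. For fixed $K$ and any $\eta>0$, polynomially many rounds suffice with $O(\varepsilon^{-\eta})$ bits. The main tool is a reduction that turns a robust query algorithm into a forecaster storing one bit per query.

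A single real feature increases the memory exponentially: swap multicalibration and swap omniprediction against linear functions then need $\tilde\Theta(\varepsilon^{-1/2})$ bits. In fixed dimension $d$, the optimal exponent lies between $1-O(d^{-1/3}\log d)$ and $1-1/d$. Once $d$ is polylogarithmic in $1/\varepsilon$, the worst-case cost of swap multicalibration is $\tilde\Theta(d/\varepsilon)$.

## 1 Introduction

A forecaster is calibrated if its errors average out on the rounds where it makes any given prediction (Foster and Vohra, 1998). Multicalibration (Hébert-Johnson et al., 2018) also asks that these errors be uncorrelated with a class of hypotheses. Swap multicalibration lets the hypothesis depend on the prediction, and is equivalent to swap omniprediction (Gopalan et al., 2023; Garg et al., 2024).

Each notion imposes a separate condition at each predicted value, and the standard algorithms keep a separate record for each. Luo, Senapati and Sharan (2025) obtain $\tilde O(T^{1/3})$ $\ell_2$-swap multicalibration error by running about $T^{1/3}$ regression learners inside the Blum–Mansour (2007) reduction. With $K$ outcomes and no contexts, the corresponding table has about $\varepsilon^{-(K-1)}$ entries. The table looks hard to avoid, because an adaptive adversary can return to any value whose record has been discarded.

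We show that without contexts almost all of the table can be discarded. For fixed $K$, the memory needed to stay calibrated is within a constant factor of the memory needed to write down one forecast. With linear hypotheses a polynomial part of the table is necessary, and in high dimension essentially all of it is.

### 1.1 Contributions and Overview of Results

- In Section 2, we construct calibrated forecasters with small memory (Theorem 1). There are three steps.

  1. We reduce forecasting to a query problem: given a *fixed* unknown test, find a forecast distribution against which that test cannot profit. The forecaster stores only a transcript of yes/no answers and occasionally flips one at random. It then passes all tests simultaneously.
  2. We solve the query problem by cutting planes. For fixed $K$, this reads the test at $O(\log\frac1\varepsilon)$ points, each to $O(\log\frac1\varepsilon)$ bits.
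  3. We remove one logarithm by measuring each cut only to constant relative accuracy, in the frame of the current John ellipsoid.

- In Section 3, we apply the same reduction to linear hypotheses. In every fixed dimension it uses polynomially fewer bits than there are prediction values (Theorem 2).

- In Section 4, we prove lower bounds (Proposition 2 and Theorem 3). They hold at every horizon, even for i.i.d. data.

**Table 1.** Bits of memory for average error $\varepsilon$. The middle column lists what the earlier algorithms of Section 1.3 store.

| Problem | Previous algorithms | This paper |
|---|---|---|
| Calibration, fixed $K\ge3$ | $\mathrm{poly}(1/\varepsilon)$ | $\Theta(\log\frac1\varepsilon)$ |
| Calibration, any $K$ | $\mathrm{poly}(K,1/\varepsilon)$ | $O(K^2\log^2\frac1\varepsilon)$ |
| Calibration, fixed $K\ge3$, polynomial horizon | $\tilde O(\varepsilon^{-(K-1)})$ | $O(\varepsilon^{-\eta})$ for any $\eta>0$ |
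| Swap multicalibration, one feature ($d=2$) | $\tilde O(1/\varepsilon)$ | $\tilde\Theta(\varepsilon^{-1/2})$ |
| Swap multicalibration, large fixed $d$ | $\tilde O(1/\varepsilon)$ | $\varepsilon^{-1+d^{-\Theta(1)}}$ |
| Swap multicalibration, $d\gtrsim\log^3\frac1\varepsilon$, worst context set | $\tilde O(d/\varepsilon)$ | $\tilde\Theta(d/\varepsilon)$ |

### 1.2 Preliminaries

**Protocol.** In round $t$, the adversary chooses a context $x_t$ and an outcome $y_t$. It may use the entire past, including the forecaster's memory. The forecaster sees $x_t$, draws a forecast $p_t$, and then sees $y_t$.

**Online Calibration.** There are no contexts. Forecasts lie in the simplex $\Delta=\Delta_K$, and outcomes are its vertices. The error is
$$\mathsf{Cal}=\sum_p\Big\|\sum_{t\le T}\mathbb I[p_t=p]\,(y_t-p)\Big\|_1 .$$

**Online Swap Multicalibration.** Here $y_t\in\{0,1\}$, $p_t\in[0,1]$, and contexts lie in a compact set $\mathcal X$ spanning $\mathbb R^d$. Let $\mathcal F$ be the class of linear functions with $|f|\le1$ on $\mathcal X$. The $\ell_1$ error is
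$$\mathsf{SMCal}=\sum_p\sup_{f\in\mathcal F}\sum_{t\le T}\mathbb I[p_t=p]\,f(x_t)(y_t-p).$$
The $\ell_2$ error $\mathsf{SMCal}_2$ squares the term for each $p$ and divides it by the number of rounds with $p_t=p$. Hence $\mathsf{SMCal}\le\sqrt{T\cdot\mathsf{SMCal}_2}$. Luo et al. use the context set $\mathcal X_d=\{x:\|x\|_2\le1,\ x_1=\frac12\}$, which has $d-1$ features and an intercept.

**Online Swap Omniprediction.** On $\mathcal X_d$, let
$$\mathsf{SOmni}=\sum_p\sup_{\ell,f}\sum_{t\le T}\mathbb I[p_t=p]\big(\ell(k_\ell(p),y_t)-\ell(f(x_t),y_t)\big).$$
The loss $\ell$ is convex and 1-Lipschitz on $[0,1]$, with values in $[-1,1]$. The action $k_\ell(p)$ minimizes the expected loss under $\mathsf{Ber}(p)$. The comparator has the form $f(x)=(1+\langle\theta,x\rangle)/2$ with $\|\theta\|_2\le1$.

**Tests.** Both $\mathsf{Cal}$ and $\mathsf{SMCal}$ can be written as
$$\sup_g\ \sum_{t\le T}\langle g(p_t),u(x_t,p_t,y_t)\rangle ,$$
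where a *test* $g$ is any map from forecasts to a compact convex set $\Theta$. For calibration, $\Theta=[-1,1]^K$ and $u=y-p$. For swap multicalibration, $\Theta$ is the set of coefficient vectors of $\mathcal F$ and $u=(y-p)x$. In both cases $|\langle\theta,u\rangle|\le2$ for $\theta\in\Theta$.

**Memory.** An *$S$-bit forecaster* has at most $2^S$ states. The law of $p_t$ is a function of the state $s_t$ and of $x_t$. The law of $s_{t+1}$ is a function of $(s_t,x_t,p_t,y_t)$. Our forecasters have no clock and use only fresh randomness. Our lower bounds also allow free access to $t$, $T$ and a read-only random string.

A forecaster *achieves error $\varepsilon$ after $T_0$ rounds* if, for every adversary, $\delta\in(0,1)$ and $T\ge T_0\log(e/\delta)$, its error is at most $\varepsilon T$ with probability at least $1-\delta$. Its expected error is then at most $2\varepsilon T$ for large $T$.

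**Notation.** Throughout, $0<\varepsilon\le\frac12$ and $k=K-1$. We treat the affine hull of $\Delta$ as $k$-dimensional Euclidean space. For an ellipsoid $E$, $aE$ denotes its dilation about its center. The *John ellipsoid* $E$ of a convex body $F$ is its inscribed ellipsoid of largest volume, and it satisfies $F\subseteq kE$ (John, 1948). Tildes hide logarithmic factors.

### 1.3 Comparison with Related Work

**Calibration.** Mannor, Shamma and Arslan (2007) studied the tension between memory and universality. They showed that a moving average is weakly calibrated on all binary sequences, and on restricted classes of sequences with more outcomes. Approachability-based forecasters handle all sequences but store a record for each point of a net (Mannor and Stoltz, 2010).

Peng (2025) and Fishelson et al. (2025) avoid the net by mixing $\mathrm{poly}(\log K,1/\varepsilon)$ forecasters, at a horizon exponential in $1/\varepsilon$. See Fishelson and Mohri (2026) for later work in that line. We are not aware of an earlier forecaster for $K\ge3$ that handles adaptive adversaries with subpolynomial memory.

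**Swap multicalibration.** The algorithms of Garg et al. (2024), Luo et al. (2025) and Hu et al. (2025) keep a learner for each prediction value. Our lower-bound instances adapt the hidden staircases of Collina et al. (2026), and use independent blocks in the spirit of Okoroafor (2026). Those two papers bound samples rather than memory. Memory bounds for external regret appear in Srinivas et al. (2022) and Peng and Rubinstein (2023).

**Techniques.** The query problem for calibration is an expected variational inequality. Zhang et al. (2025) solve such problems by the "ellipsoid against hope" method of Papadimitriou and Roughgarden (2008), and Lemma 3 is a version of their argument. Farina and Perdomo (2026) solve such a problem in each round against a test supplied by an online learner. Our forecaster never holds a test.

Geometrically separated time scales with restarts come from the swap regret algorithms of Dagan et al. (2024) and Peng and Rubinstein (2024). Rare random transitions in place of counters go back to Hellman and Cover (1970). Lemma 4 builds on the method of inscribed ellipsoids (Tarasov et al., 1988).

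## 2 Achieving Calibration with $O(\log\frac1\varepsilon)$ Bits

We first reduce forecasting to a query problem, and then bound the number of queries.

### 2.1 From forecasting to sign queries

A *query* is an affine function $q$ of finitely many values of a test, with $|q(g)|\le1$ for every test $g$. Given a tolerance $\tau\in(0,1]$, an answer $\sigma\in\{\pm1\}$ is *consistent* with $g$ if $\sigma q(g)\ge-\tau$.

**Definition 1.** A *$(D,R,\tau)$-strategy* asks at most $D$ queries in at most $R$ batches. Each batch is determined by the answers to earlier batches. For each complete transcript $s$ of answers, the strategy outputs a rule $P_s$ mapping contexts to distributions on a finite set of forecasts. It is *$\varepsilon$-correct* if, whenever all answers in $s$ are consistent with $g$,
$$U_{s,x,y}(g):=\mathbb E_{p\sim P_s(x)}\langle g(p),u(x,p,y)\rangle\le\varepsilon\qquad\text{for all }x,y .$$

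Our strategies stop, with an arbitrary output, as soon as no test is consistent with the answers received.

Fix an $\varepsilon$-correct strategy and a transcript $s$ with queries $q_i$ and answers $\sigma_i$. We claim that for every $x,y$ there is a vector $\lambda\ge0$ with $\sum_i\lambda_i\le2/\tau$ such that
$$U_{s,x,y}(g)+\sum_i\lambda_i\sigma_iq_i(g)\le\varepsilon\qquad\text{for every test }g.\tag{1}$$
For a single test $g$, take $\lambda=0$ if all answers are consistent with $g$. Otherwise put weight $2/\tau$ on an inconsistent answer, which makes the left side at most $0$. The left side is affine in $\lambda$ and affine in finitely many values of $g$. The minimax theorem therefore gives one $\lambda$ for all $g$.

Let $L=2D/(\tau\varepsilon)$. Give a query $i$ in batch $r$ the weight $w_i=L^{R+1-r}$.

> **Algorithm 1.** The state is a transcript $s$, initially arbitrary. In each round:
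> 1. Receive $x$, predict $p\sim P_s(x)$, and observe $y$.
> 2. Choose $\lambda$ satisfying (1).
> 3. Select at most one query, choosing $i$ with probability $\lambda_i/(2w_i)$.
> 4. If $i$ was selected, flip $\sigma_i$ and discard all later batches. Complete the transcript by answering $+1$ to each subsequent query.

The probabilities in step 3 sum to at most $1/(\tau L)<1$. There are at most $2^D$ transcripts, so the algorithm uses $D$ bits.

**Lemma 1.** *Let $W=DL^R$. For every adversary and every fixed test $g$, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$\sum_{t\le T}\langle g(p_t),u(x_t,p_t,y_t)\rangle\le2\varepsilon T+8W\sqrt{T\log(e/\delta)} .$$

*Proof.* Define $\Phi(s)=\sum_iw_i\sigma_iq_i(g)$, so that $|\Phi|\le W$. Condition on the past and on $x_t,y_t$.

Flipping $\sigma_i$ changes its own term by $-2w_i\sigma_iq_i(g)$. By (1), the expected change from these terms is
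$$-\sum_i\lambda_i\sigma_iq_i(g)\ge U_{s_t,x_t,y_t}(g)-\varepsilon .$$
The only other terms that change belong to later batches. Their total magnitude is at most $Dw_i/L$, both before and after the flip. Their expected change is therefore at least
$$-\sum_i\frac{\lambda_i}{2w_i}\cdot\frac{2Dw_i}{L}\ge-\frac{2D}{\tau L}=-\varepsilon .$$

It follows that
$$X_t=\langle g(p_t),u(x_t,p_t,y_t)\rangle-\Phi(s_{t+1})+\Phi(s_t)$$
has conditional mean at most $2\varepsilon$. Also $|X_t|\le4W$. By Azuma's inequality, $\sum_tX_t\le2\varepsilon T+6W\sqrt{T\log(1/\delta)}$ with probability at least $1-\delta$. The potential terms telescope to at most $2W$ in absolute value. ∎

The potential depends on $g$, but the algorithm does not. A union bound over tests will therefore cost rounds and no memory.

### 2.2 From sign queries to cutting planes

For calibration, write $\ell_p(y)=\langle g(p),y-p\rangle$. This affine function vanishes at $p$ and is bounded by $2$ in absolute value on $\Delta$. We need a convex combination of the functions $\ell_p$ that is at most $\varepsilon$ on $\Delta$. The next lemma says when one exists.

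**Lemma 2.** *Let $\ell_1,\dots,\ell_n$ be affine, with $|\ell_i|\le2$ on $\Delta$. Suppose $\{y\in\Delta:\ell_i(y)>0\ \forall i\}$ contains no copy of $\Delta$ translated and scaled by $\varepsilon/8$. Then some convex combination of the $\ell_i$ is at most $\varepsilon/2$ on $\Delta$.*

*Proof.* Otherwise, the minimax theorem gives $y\in\Delta$ with $\ell_i(y)>\varepsilon/2$ for all $i$. On $(1-\frac\varepsilon8)y+\frac\varepsilon8\Delta$, each $\ell_i$ then exceeds $(1-\frac\varepsilon8)\frac\varepsilon2-\frac\varepsilon4>0$, a contradiction. ∎

Binary search locates an affine quantity in $[-1,1]$ within $O(2^{-n}+\tau)$ using $n$ queries. With $b$ thresholds per batch, $n$ batches give accuracy $O(b^{-n}+\tau)$. To *read* a point $p$ means to estimate each coordinate of $g(p)$ within $\varepsilon/8$, by a number in $[-1,1]$. This gives an affine function $\hat\ell_p$ with $\hat\ell_p(p)=0$ and $|\hat\ell_p-\ell_p|\le\varepsilon/4$ on $\Delta$.

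**Lemma 3.** *Calibration has $\varepsilon$-correct strategies with $\tau=\Omega(\varepsilon)$ and any one of the following properties:*

1. *$D=O(K^2\log^2\frac1\varepsilon)$;*
2. *the queries and the output are computable in total time $\mathrm{poly}(K,\log\frac1\varepsilon)$;*
3. *for fixed $K$ and $\eta>0$, $D=O(\varepsilon^{-\eta})$ and $R=O(1)$.*

*Proof.* Let $F$ be the set of $y\in\Delta$ with $\hat\ell_p(y)>0$ for every point $p$ read so far. Stop once $\mathrm{vol}\,F<(\varepsilon/8)^k\,\mathrm{vol}\,\Delta$. By Lemma 2, some mixture of the $\hat\ell_p$ is at most $\varepsilon/2$ on $\Delta$. Output that mixture, whose true value is at most $3\varepsilon/4$. It remains to choose the points.

For part 1, read the centroid of $F$. By Grünbaum's (1960) theorem, each read multiplies the volume by at most $1-1/e$. There are thus $O(K\log\frac1\varepsilon)$ reads, each using $O(K\log\frac1\varepsilon)$ queries.

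For part 2, run the central-cut ellipsoid method (Grötschel et al., 1988). Cut with a facet when the center is outside $\Delta$, and read the center otherwise. Find the final mixture by linear programming.

For part 3, let $b=\lceil\varepsilon^{-\eta/K}\rceil$. In each stage, choose coordinates in which the John ellipsoid of $\overline F$ is the unit ball. Read all $O(b^k)$ points of $b^{-1}\mathbb Z^k\cap F$ in parallel, with $b$ thresholds per batch. This takes $O(1)$ batches and $O(b^K)$ queries.

The new $F$ contains no lattice point. If it has nonempty interior, its John ellipsoid therefore has one semi-axis at most $\sqrt k/b$, and all semi-axes at most $k$. So each stage multiplies the volume by $O(1/b)$, and $O(1)$ stages suffice for small $\varepsilon$. For $\varepsilon$ bounded away from zero, use part 1. ∎

### 2.3 Bound on the number of queries

Lemma 3 reads every cut to full precision. A cutting-plane step only needs the cut to constant relative accuracy in the current frame. The difficulty is that the final mixture does need full precision, and coarse readings need not reveal which cuts it should use.

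We resolve this by keeping at most $K^2$ cuts and measuring them again, coarsely, whenever the frame changes. Only the cuts that survive to the end are read in full. The proof is in Appendix A.

**Lemma 4.** *Calibration has an $\varepsilon$-correct strategy with*
$$D=O\big(K^4\log K\cdot\log\tfrac K\varepsilon\big),\qquad R=O\big(K\log K\cdot\log\tfrac K\varepsilon\big),\qquad\tau=\varepsilon^2/K^{O(1)} .$$

Together with Lemma 1, these strategies give our main result.

**Theorem 1.** *For every $K\ge2$, calibration error $\varepsilon$ can be achieved with each of the following resources:*

1. *$O(K^4\log K\cdot\log\frac K\varepsilon)$ bits, after $\exp\big(O(K\log K\cdot\log^2\frac K\varepsilon)\big)$ rounds;*
2. *$O(K^2\log^2\frac1\varepsilon)$ bits, after $\exp(\mathrm{poly}(K,\log\frac1\varepsilon))$ rounds;*
3. *memory and expected time per round both $\mathrm{poly}(K,\log\frac1\varepsilon)$, after $\exp(\mathrm{poly}(K,\log\frac1\varepsilon))$ rounds;*
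4. *for fixed $K$ and $\eta>0$, $O(\varepsilon^{-\eta})$ bits, after $\mathrm{poly}(1/\varepsilon)$ rounds.*

*Proof.* Run Algorithm 1 with the corresponding strategy from Lemma 4 or Lemma 3. Report $\pi(p_t)$, where $\pi$ rounds to a grid $\mathcal N\subset\Delta$ of size $(K/\varepsilon)^{O(K)}$ with $\ell_1$ error at most $\varepsilon$. The reported forecasts satisfy
$$\mathsf{Cal}\le\varepsilon T+\max_{g':\mathcal N\to\{\pm1\}^K}\ \sum_t\langle g'(\pi(p_t)),y_t-p_t\rangle .$$
Apply Lemma 1 to these $2^{K|\mathcal N|}$ tests and take a union bound. This gives error $4\varepsilon$ after $O(W^2K|\mathcal N|/\varepsilon^2)$ rounds. Substituting $W=D(2D/\tau\varepsilon)^R$ and rescaling $\varepsilon$ gives the stated horizons.

For part 3, the maximum over $g$ in (1) is a constant term plus the $\ell_1$ norm of a coefficient vector, both affine in $\lambda$. So $\lambda$ solves a linear program of size $\mathrm{poly}(K,\log\frac1\varepsilon)$. The weights $w_i$ also have that many bits. ∎

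## 3 Bounds for Swap Multicalibration and Swap Omniprediction

### 3.1 Bound for swap multicalibration

With contexts, a single transcript must supply a forecast for every $x$. Nearby contexts can share a binary search, because a linear function that changes sign on a small set is small throughout it.

**Theorem 2.** *For every $\mathcal X$, swap multicalibration error $\varepsilon$ can be achieved with $O(\frac d\varepsilon\log\frac d\varepsilon)$ bits. On $\mathcal X_d$ with $d\ge2$ fixed, it can be achieved with*
$$O\big(\varepsilon^{-(1-1/d)}\log^2\tfrac1\varepsilon\big)$$
*bits after $\exp(O(\log^3\frac1\varepsilon))$ rounds. For any fixed $\eta>0$, it can also be achieved there with $O(\varepsilon^{-(1-1/d)-\eta})$ bits after $\mathrm{poly}(1/\varepsilon)$ rounds.*

*Proof.* We use the levels $\{0,\frac1N,\dots,1\}$ with $N\ge1/\varepsilon$.

*Reading a level.* Fix $d$ contexts whose determinant has maximal absolute value. By Cramer's rule, every context is a combination of them with coefficients in $[-1,1]$. To read level $v$, locate $\langle g(v),x\rangle$ in an interval of length $\varepsilon/d$ at each of these contexts. Choose $h_v\in\mathcal F$ with values in those intervals. Then $|h_v(x)-\langle g(v),x\rangle|\le\varepsilon$ on $\mathcal X$, at a cost of $O(d\log\frac d\varepsilon)$ queries with $\tau=\Omega(\varepsilon/d)$.

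We will arrange that $\mathbb E[h_p(x)(y-p)]\le2/N$ for all $x,y$. The strategy is then $3\varepsilon$-correct.

*Mixing two levels.* If $h_0(x)\le0$, predict $0$. Otherwise, if $h_1(x)\ge0$, predict $1$. In both cases the expectation is nonpositive.

For the remaining contexts we use two-point hedging (Foster, 1999). If $a<b$ and $h_a(x)\ge0\ge h_b(x)$, mix $a$ and $b$ so that $\mathbb E\,h_p(x)=0$. With the convention $0/0=0$,
$$\mathbb E[h_p(x)(y-p)]=(b-a)\frac{|h_a(x)|\,|h_b(x)|}{|h_a(x)|+|h_b(x)|}\le(b-a)\min\{|h_a(x)|,|h_b(x)|\}.\tag{2}$$
Taking $N=\lceil1/\varepsilon\rceil$, reading all levels and mixing an adjacent pair gives the first query bound.

*Fixed dimension.* Let $m=\lceil\varepsilon^{-1/d}\rceil$ and $N=m^d$. Read the $m^{d-1}+1$ *coarse* levels, which are the multiples of $m/N$. Partition $\mathcal X_d$ into $O(m^{d-1})$ cells of diameter at most $1/m$.

Call a level *positive* or *negative* on a cell if $h_v$ has that strict sign throughout the cell, and *undecided* otherwise. Functions in $\mathcal F$ are 2-Lipschitz, so an undecided level has $|h_v|\le2/m$ on the cell. Each cell falls into one of two cases.

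- *Some consecutive coarse levels $a<b$ are positive and negative, respectively.* Bisect between them, keeping this sign pattern. If we reach adjacent levels, (2) is at most $1/N$. Otherwise we reach an undecided level $v$. We then mix $(v,b)$ when $h_v(x)\ge0$ and $(a,v)$ when $h_v(x)<0$. Now (2) is at most $\frac mN\cdot\frac2m$.
- *No such pair exists.* If $h_0(x)>0>h_1(x)$, some consecutive coarse levels satisfy $h_a(x)>0\ge h_b(x)$. One of them must be undecided, so (2) is again at most $2/N$.

In total we read $O(m^{d-1}\log m)$ levels. Handling the cells in parallel gives $R=O(\log^2\frac1\varepsilon)$. If both kinds of search use $\lceil\varepsilon^{-\eta/2}\rceil$ probes per step, then $R=O(1)$ and $D=O(m^{d-1}\varepsilon^{-\eta})$.

*Conclusion.* The class $\mathcal F$ is the unit ball of a $d$-dimensional normed space, so it has a uniform $\varepsilon$-cover of size $(3/\varepsilon)^d$. Apply Lemma 1 to the $(3/\varepsilon)^{d(N+1)}$ tests with values in the cover, and rescale $\varepsilon$. ∎

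### 3.2 Bound for swap omniprediction

The following form of the equivalence of Gopalan et al. (2023) transfers all our upper and lower bounds on $\mathcal X_d$ to swap omniprediction.

**Proposition 1.** *On $\mathcal X_d$, we have $\frac18\mathsf{SMCal}\le\mathsf{SOmni}\le6\,\mathsf{SMCal}$.*

*Proof.* The upper bound is Theorem 4.1 of Garg et al. (2024), since the comparators are $[0,1]$-valued members of $\mathcal F$.

For the lower bound, fix a level $p$ and $h\in\mathcal F$. The coefficient vector of $h$ has norm at most 2, so $f=\frac12+\frac h4$ is a comparator. Take $\ell(a,y)=\frac12(p-y)a+\xi|a-\frac12|$ with $0<\xi\le\frac12$. Then $k_\ell(p)=\frac12$, and
$$\ell(\tfrac12,y)-\ell(f(x),y)\ge\tfrac18h(x)(y-p)-\xi .$$
Sum over rounds and let $\xi\to0$. ∎

## 4 Lower Bounds on Memory

In this section, an *$\varepsilon$-accurate* forecaster is one whose expected error is at most $\varepsilon T$, at some fixed horizon $T$, under every i.i.d. distribution. Both proofs use the same observation. Once $t$ and the random string are fixed, at most $2^S$ prediction rules are available, whatever the history.

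### 4.1 Memory of calibration

**Proposition 2.** *An $\varepsilon$-accurate forecaster for calibration has $S\ge(K-1)\log_2\frac1{4\varepsilon}-1$.*

*Proof.* Draw $\mu$ uniformly from $\Delta$, and draw the outcomes i.i.d. with mean $\mu$. The test $g(p)=\mathrm{sign}(\mu-p)$ shows that $\mathbb E\,\mathsf{Cal}\ge\sum_t\mathbb E\|p_t-\mu\|_1$.

The $\ell_1$ ball of radius 2 in the hyperplane parallel to $\Delta$ is $\Delta-\Delta$. Its volume is $\binom{2k}k\mathrm{vol}\,\Delta\le4^k\,\mathrm{vol}\,\Delta$. By Jensen's inequality, a fixed forecast distribution therefore has expected distance at most $2\varepsilon$ from $\mu$ with probability at most $(4\varepsilon)^k$ over $\mu$. If $2^S(4\varepsilon)^k<\frac12$, a union bound gives $\mathbb E\|p_t-\mu\|_1>\varepsilon$ for every $t$, a contradiction. ∎

With Theorem 1, this shows that the space complexity of calibration is $\Theta(\log\frac1\varepsilon)$ for every fixed $K$.

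### 4.2 Memory of swap multicalibration

We say that distinct contexts $x_{a,i}$, for $a\in[n]$ and $i\in[N]$, form *$n$ chains of length $N$ and margin $\gamma$* if the following holds. For every choice of $j_1,\dots,j_n\in\{0,\dots,N\}$, some $f\in\mathcal F$ has $f(x_{a,i})\le-\gamma$ whenever $i\le j_a$, and $f(x_{a,i})\ge\gamma$ whenever $i>j_a$.

**Lemma 5.** *If such chains exist and $\varepsilon<\gamma/(32N)$, then every $\varepsilon$-accurate forecaster has $S>nN/6-1$.*

*Proof.* Draw independent uniform bits $\beta_{a,i}$. Let contexts be uniform on the chains, with label means
$$\mu(x_{a,i})=\frac{2i-\beta_{a,i}}{2N}.$$
The means increase along each chain. So for each forecast $v$, some $f_v\in\mathcal F$ satisfies $f_v(x)(\mu(x)-v)\ge\gamma|\mu(x)-v|$ on all the chains. Using $f_v$ at level $v$ gives
$$\mathbb E\,\mathsf{SMCal}\ge\gamma\sum_t\mathbb E|p_t-\mu(x_t)| .$$

Fix a randomized prediction rule. At each context, at least one of the two values of the hidden bit makes the rule's expected distance from $\mu$ at least $1/(4N)$. By Hoeffding's inequality, at least a quarter of the contexts receive such a value, except with probability $e^{-nN/8}$. In that case the rule's average distance is at least $1/(16N)$.

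If $S\le nN/6-1$, then $2^Se^{-nN/8}\le\frac12$. So with probability at least $\frac12$ over $\beta$, all rules available in round $t$ have average distance at least $1/(16N)$. The context $x_t$ is independent of $(\beta,s_t)$. Hence $\mathbb E\,\mathsf{SMCal}\ge\gamma T/(32N)>\varepsilon T$, a contradiction. ∎

It remains to build long chains with large margin. In fixed dimension, we nest small copies of one chain and place each copy orthogonally to the separating direction of its parent. This makes the interference between scales a lower-order term. The proof is in Appendix B.

**Lemma 6.** *There is a constant $C$ such that $\mathcal X_d$ contains a chain of length $N\ge2$ and margin $\gamma$ in each of the following cases:*

1. *$d\ge2$ and $\gamma=1/(26N)$;*
2. *$d\ge C\log^3N$ and $\gamma=\Omega(1/\log N)$;*
3. *$d\ge C$, $N$ is any power of an integer $B=B(d)\ge2$, and $\gamma=N^{-\alpha_d}/26$, where $\alpha_d=O(d^{-1/3}\log d)$.*

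**Theorem 3.** *For all sufficiently small $\varepsilon$, an $\varepsilon$-accurate forecaster for swap multicalibration needs:*

1. *$\Omega(\varepsilon^{-1/2})$ bits on $\mathcal X_d$, for every $d\ge2$;*
2. *$\Omega\big(1/(\varepsilon\log\frac1\varepsilon)\big)$ bits on $\mathcal X_d$, for $d\ge C\log^3\frac1\varepsilon$;*
3. *$\Omega(\varepsilon^{-(1-\alpha_d)})$ bits on $\mathcal X_d$, for fixed $d\ge C$;*
4. *$\Omega\big(d/(\varepsilon\log^4\frac1\varepsilon)\big)$ bits on some $\mathcal X\subset\mathbb R^d$, for $d\ge C\log^3\frac1\varepsilon$.*

*Proof.* For the first three parts, take the longest chain in the corresponding case of Lemma 6 with $\varepsilon<\gamma/(32N)$. Apply Lemma 5 with $n=1$. In part 3, this gives $N=\Omega(\varepsilon^{-1/(1+\alpha_d)})$, and $1/(1+\alpha_d)\ge1-\alpha_d$.

For part 4, place $n=\Omega(d/\log^3\frac1\varepsilon)$ copies of the context set from part 2 in disjoint blocks of coordinates. Add unit vectors for any unused coordinates. A sum of one hypothesis per block is bounded by 1 on this set, so we have $n$ chains of the same length and margin. Apply Lemma 5. ∎

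**Corollary 1.** *Let $d=\lceil C\log^3T\rceil$. Any forecaster with $\mathbb E\,\mathsf{SMCal}_2=\tilde O(T^{1/3})$ on $\mathcal X_d$ uses $\tilde\Omega(T^{1/3})$ bits.*

*Proof.* Since $\mathsf{SMCal}\le\sqrt{T\cdot\mathsf{SMCal}_2}$, the forecaster is $\tilde O(T^{-1/3})$-accurate. Apply part 2 of Theorem 3. ∎

In this dimension the algorithm of Luo et al. (2025) stores $\tilde O(T^{1/3})$ numbers. Its table of learners therefore cannot be polynomially compressed.

## 5 Conclusion and Future Directions

Calibration needs only logarithmic memory for any fixed number of outcomes, while one linear feature already forces polynomial memory. Three questions remain open.

- Our logarithmic-space forecaster has a quasi-polynomial horizon. We do not know whether polylogarithmic memory and a polynomial horizon are compatible when $K\ge3$.
- The optimal dependence of the memory on $K$ is undetermined.
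- We determine the exponent for swap multicalibration exactly when $d=2$, but not for fixed $d\ge3$.

## A Deferred Proofs in Section 2

### A.1 Proof of Lemma 4

Let $\nu(F)$ be the volume of the John ellipsoid of $F$. We use two published facts.

- **(J)** Among the halfspaces defining a full-dimensional polytope in $\mathbb R^k$, some collection of at most $k(k+3)/2\le K^2$ defines a polytope with the same John ellipsoid (John, 1948; Ball, 1992).
- **(K)** If the boundary of a halfspace $H$ passes through the center of the John ellipsoid of $F$, then $\nu(F\cap H)\le0.85\,\nu(F)$ (Khachiyan, 1990).

Every query below is bounded by $K^{O(1)}$. We describe the queries without normalizing them, and assume that the answers are consistent with a test $g$ at tolerance $\tau'=\varepsilon^2/K^{C_0}$, for a large constant $C_0$. Normalizing changes the tolerance by a factor $K^{O(1)}$. Set
$$\rho=\frac{\varepsilon}{20K^2},\qquad r=\frac1{8\sqrt k},\qquad\xi=\frac1{100K^2},\qquad\theta=\frac{\xi}{24k^2}.$$

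For a finite set $A\subset\Delta$, let $F(A)=\{y\in\Delta:\ell_p(y)\ge0\ \forall p\in A\}$. The strategy does not know this polytope. It maintains a set $A$ and an ellipsoid $E\subseteq\Delta$ with center $c$, such that:

- **(I1)** $|A|\le K^2$, and $\|\nabla\ell_p\|\ge\varepsilon/4$ for every $p\in A$;
- **(I2)** $\frac12E\subseteq F(A)\subseteq2kE$;
- **(I3)** $\nu(F(A)\cap H)\le0.9\,\mathrm{vol}\,E$ for every halfspace $H$ whose boundary contains $c$.

Initially $A=\emptyset$ and $E$ is the John ellipsoid of $\Delta$. While all semi-axes of $E$ exceed $\rho$, we perform the following four steps.

**Step 1: check whether the new cut is flat.** Query $\ell_c(y)-\varepsilon/2$ at each vertex $y$ of $\Delta$. If every answer is $-1$, then $\ell_c\le\varepsilon$ on $\Delta$, and we output the point mass at $c$. Otherwise,
$$\|\nabla\ell_c\|\ge(\varepsilon/2-\tau')/\sqrt2\ge\varepsilon/4 .$$

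Let $v_1,\dots,v_k$ be the semi-axis vectors of $E$. In the rest of the iteration, norms and balls refer to the coordinates in which these vectors are orthonormal. In these coordinates, each $\ell_p$ with $p\in A\cup\{c\}$ has gradient norm $G_p\ge\rho\varepsilon/4$.

**Step 2: find an interior point.** Run a knockout tournament among the $2k$ vectors $\pm v_j$, comparing their inner products with $g(c)$. The largest inner product is at least $G_c/\sqrt k$, and each of the $\lceil\log_22k\rceil$ batches loses at most $\tau'$. So the winner $v$ has $\ell_c(c+v)\ge G_c/(2\sqrt k)$.

Put $o=c+v/4$ and $F'=F(A\cup\{c\})$. Then $\ell_c(o)\ge rG_c$, and (I2) gives
$$B(o,r)\subseteq F'\subseteq B(o,3k).$$

**Step 3: measure the cuts.** Write points as $o+\sum_jz_jv_j$. The cut at $p$ becomes $\langle a_p,z\rangle\le1$, where $a_{p,j}=-\langle g(p),v_j\rangle/\ell_p(o)$. Since $B(o,r)\subseteq F'$,
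$$\|a_p\|\le1/r\qquad\text{and}\qquad\ell_p(o)\ge rG_p\ge r\rho\varepsilon/4 .$$
For $|t|\le1/r$, the query $-\langle g(p),v_j\rangle-t\,\ell_p(o)$ compares $a_{p,j}$ with $t$, up to error $4\tau'/(r\rho\varepsilon)$. Parallel binary searches therefore give estimates with $\|\hat a_p-a_p\|\le\theta$ for all $p\in A\cup\{c\}$, using $O(\log K)$ batches.

For $A'\subseteq A\cup\{c\}$, let $\hat F(A')$ be $F(A')$ with each $a_p$ replaced by $\hat a_p$. The facets of $\Delta$ are kept exact. The gauges of these two polytopes about $o$ differ by at most $\theta\|z\|$. If either polytope lies in $B(o,12k^2)$, its gauge is at least $\|z\|/(12k^2)$, so the relative difference is at most $\xi/2$. We conclude:

> **(∗)** If $F(A')$ or $\hat F(A')$ lies in $B(o,12k^2)$, then each lies in the $(1+\xi)$-dilate of the other about $o$.

**Step 4: update and prune.** Let $E^+$ be the John ellipsoid of $\hat F(A\cup\{c\})$. By (J), choose $A^+\subseteq A\cup\{c\}$ with $|A^+|\le K^2$ such that $\hat F^+:=\hat F(A^+)$ also has John ellipsoid $E^+$. Replace $(A,E)$ by $(A^+,E^+)$.

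**Progress.** By (∗) and (I3),
$$\mathrm{vol}\,E^+\le(1+\xi)^k\,\nu(F')\le0.95\,\mathrm{vol}\,E .$$

**The invariants are preserved.** Invariant (I1) is immediate. By (∗), $E^+\subseteq B(o,6k)$. Hence $\hat F^+\subseteq kE^+\subseteq B(o,12k^2)$, and (∗) also applies to $A^+$.

Move the origin to the center of $E^+$. Since $o\in\hat F^+\subseteq kE^+$, both $o$ and $-o$ lie in $kE^+\subseteq k\hat F^+$. Thus (∗) gives
$$F(A^+)\subseteq(1+\xi)\hat F^+-\xi o\subseteq(1+K\xi)\hat F^+,$$
$$F(A^+)\supseteq\frac{E^++\xi o}{1+\xi}\supseteq\frac{1-k\xi}{1+\xi}\,E^+ .$$
These inclusions imply (I2). For a halfspace $H$ whose boundary contains the origin, the first inclusion and (K) give
$$\nu(F(A^+)\cap H)\le(1+K\xi)^k\cdot0.85\,\mathrm{vol}\,E^+\le0.9\,\mathrm{vol}\,E^+ .$$
This is (I3).

**Termination.** Return to the original Euclidean metric. The initial semi-axes are at most 1, so after $O(k\log\frac1\rho)$ iterations some semi-axis is at most $\rho$. By (I2), $F(A)$ then contains no ball of radius greater than $2k\rho$. A copy of $\Delta$ scaled by $\varepsilon/8$ contains a ball of radius $\varepsilon/(8K)>2k\rho$. By Lemma 2, some mixture of $\{\ell_p:p\in A\}$ is at most $\varepsilon/2$ on $\Delta$.

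Now read every $p\in A$, and output the mixture that minimizes $\max_{y\in\Delta}\mathbb E\,\hat\ell_p(y)$. Its estimated value is at most $3\varepsilon/4$, so its true value is at most $\varepsilon$.

**Cost.** There are $O(K\log\frac K\varepsilon)$ iterations. Each uses $O(K^3\log K)$ queries in $O(\log K)$ batches. The final reads use $O(K^3\log\frac1\varepsilon)$ queries in $O(\log\frac1\varepsilon)$ batches. ∎

## B Deferred Proofs in Section 4

### B.1 Proof of Lemma 6

It suffices to find $\kappa\in(0,1]$ and vectors $z_i,h_i\in\mathbb R^{d-1}$ for $i\in[N]$, all of norm at most 2, such that
$$\mathrm{sign}(i-j)\,\langle h_j,z_i-z_j\rangle\ge\kappa\qquad\text{for all }i\ne j.\tag{3}$$
Indeed, the contexts $x_i=(\frac12,z_i/4)$ then form a chain of margin $\kappa/26$. For the cut after position $j\ge1$, use
$$f(\tfrac12,x')=\big(\langle h_j,4x'-z_j\rangle-\kappa/2\big)/13,$$
which belongs to $\mathcal F$. For $j=0$, use the constant 1.

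**Case 1.** In one dimension, take $z_i=i/N$, $h_i=1$ and $\kappa=1/N$.

**Case 2.** The margin $\Omega(1/\log N)$ for thresholds is known (Forster et al., 2003), and we include a short derivation. Let $t_i=i/N$ and $M=\sum_{r\le10N}1/r$. Define the unit vectors
$$z_i=\Big(\frac{\sin rt_i}{\sqrt{Mr}},\ \frac{\cos rt_i}{\sqrt{Mr}}\Big)_{r\le10N},\qquad h_j=\Big(\frac{\cos rt_j}{\sqrt{Mr}},\ -\frac{\sin rt_j}{\sqrt{Mr}}\Big)_{r\le10N}.$$
Then $\langle h_j,z_i\rangle=\frac1M\sum_{r\le10N}\sin(r(t_i-t_j))/r$.

For $t\in[1/N,1]$, the infinite series $\sum_r\sin(rt)/r$ equals $(\pi-t)/2\ge1$. By Abel summation, its tail beyond $10N$ is at most $1/(10N\sin(t/2))\le\pi/10$ in absolute value. So (3) holds with $\kappa=1/(2M)$.

The Johnson–Lindenstrauss lemma maps these $2N$ vectors to dimension $O(M^2\log N)=O(\log^3N)$, changing every inner product by at most $1/(8M)$. After halving the images, all norms are at most 1 and (3) holds with $\kappa=1/(16M)$.

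**Case 3.** By Case 2, there is an integer $B$ with $\log B=\Theta(d^{1/3})$, and vectors $\phi_a,\psi_a\in\mathbb R^{d-2}$ for $a\in[B]$, of norm at most 1, such that
$$\mathrm{sign}(a-b)\,\langle\psi_b,\phi_a-\phi_b\rangle\ge\kappa_0=\Theta(1/\log B)\qquad(a\ne b).$$
Let $c=\kappa_0/40$. Index the chain by the strings in $[B]^n$ in lexicographic order, so that $N=B^n$.

We define $z_w,h_w\in\mathbb R^{d-1}$ recursively over prefixes $w$, starting from zero at the empty string. Given $w$, choose a linear isometry $V_w:\mathbb R^{d-2}\to\mathbb R^{d-1}$ whose range is orthogonal to $h_w$. Set
$$z_{wa}=z_w+c^{|w|}V_w\phi_a,\qquad h_{wa}=h_w+c^{|w|}V_w\psi_a .$$
All these vectors have norm at most 2.

Let $i\ne j$ have longest common prefix $w$ of length $l$, followed by the digits $a$ and $b$ respectively. Expand $z_i-z_j$ by levels. The levels before $l$ cancel.

At level $l$, write $h_j-h_w=c^lV_w\psi_b+\zeta$ with $\|\zeta\|\le2c^{l+1}$. Since $h_w$ is orthogonal to the range of $V_w$, this level contributes $c^{2l}\langle\psi_b,\phi_a-\phi_b\rangle$ to $\langle h_j,z_i-z_j\rangle$, up to an error of $4c^{2l+1}$.

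Each level $r>l$ contributes two terms of the form $\pm c^r\langle h_j,V_{w'}\phi\rangle$, where $w'$ extends $w$. By orthogonality we may replace $h_j$ by $h_j-h_{w'}$, which has norm at most $4c^l$. These terms total at most $8c^l\sum_{r>l}c^r\le16c^{2l+1}$ in absolute value. Therefore
$$\mathrm{sign}(i-j)\,\langle h_j,z_i-z_j\rangle\ge c^{2l}(\kappa_0-20c)\ge c^{2n}=N^{-\alpha_d},$$
where $\alpha_d=2\log(1/c)/\log B=O(d^{-1/3}\log d)$. ∎
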